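# Admissible model averaging for a scalar focus parameter in general semiparametric problems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Hjort & Claeskens (2003) and Claeskens & Carroll (2007) obtained the limiting risk of model-averaged estimators under local misspecification. We determine which standard weighting schemes can be uniformly improved. The focus parameter is scalar and the loss is squared error. The list of candidate models is fixed, contains the full model, and yields at least one estimator different from that of the full model. In the normal limit experiment, weights proportional to $\exp(\tau\,\mathrm{AIC}/2)$ give an admissible estimator if and only if $\tau$ is one of $1,1/2,1/3,\ldots$. Thus Akaike weights are admissible for every focus, every information matrix and any number of covariates. Selection by AIC or by the focused information criterion, Mallows averaging and plug-in averaging are inadmissible unless they reduce to the full-model estimator. Smoothed focused weights are inadmissible outside an explicit exceptional case. Under local asymptotic normality and the usual profile likelihood expansions, the classification of $\tau$ carries over to semiparametric models. The main tool is an admissibility theorem for one linear function of a normal mean. It applies to priors with a polynomially controlled marginal density and a large enough absolutely continuous part, and its growth condition does not depend on the number of nuisance parameters.

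*Some key words:* Admissibility; Akaike weights; Blyth's method; Focused information criterion; Frequentist model averaging; Generalized Bayes estimator; Profile likelihood; Semiparametric model.

## 1. INTRODUCTION

Suppose that data $(Y_i,Z_i,X_i)$ have loglikelihood

$$\sum_{i=1}^n\mathcal L\{Y_i,Z_i,\beta,\theta(X_i)\},\tag{1}$$

with an unknown vector $\beta$ and an unknown function $\theta(\cdot)$. A scalar $\mu(\beta)$ is to be estimated, and some components of $\beta$ may be unnecessary. Claeskens & Carroll (2007) showed that selection and averaging over the submodels reduce, in large samples, to a problem about a normal mean. The same reduction had been found for parametric models by Hjort & Claeskens (2003).

That theory gives the risk of any proposed weights, but does not say which weights to use. The most common are the Akaike weights, proportional to $\exp(\mathrm{AIC}/2)$ (Akaike, 1979; Buckland et al., 1997; Burnham & Anderson, 2002). They take no account of $\mu$. Focused alternatives were developed by Claeskens & Hjort (2003), Hjort & Claeskens (2003) and Liu (2015); see also Claeskens & Hjort (2026) and Yin (2026). Our question is whether any estimator, designed with full knowledge of the focus, can uniformly improve on Akaike weighting.

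Earlier admissibility results cover only small dimensions or linear estimators. Magnus (2002) studies weights for a single doubtful covariate, and Cohen (1965) characterizes the admissible linear estimators of a linear function. Akaike weights arise from an improper prior. The theorem of Brown (1971) therefore gives admissibility in dimension one or two, and shows that the estimator of the whole vector is inadmissible from dimension three. The closest work is that of Berger (1976a) on one coordinate of a location vector. He requires a smooth prior density, and for densities bounded away from zero his growth condition holds only up to dimension three. For suitable nonnormal errors, nuisance coordinates do cause inadmissibility from dimension four (Berger, 1976b). The prior behind Akaike weights is singular, does not decay, and has arbitrary dimension.

We prove that, when the full model is a candidate, Akaike weighting is admissible for every scalar focus in every dimension. We also find all admissible exponents, the usual one being the largest, and show that the standard focused competitors are inadmissible apart from explicit exceptions. The positive results follow from Theorem 1, which removes the dimension restriction for normal errors over a wide class of priors.

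## 2. DEFINITIONS AND MODEL ASSUMPTIONS

Write $\beta^T=(\alpha^T,\gamma^T)$, where $\beta$ has length $d$ and $\gamma$ has length $q$. Model $S\subset\{1,\ldots,q\}$ sets $\gamma_j=0$ for $j\notin S$. The list of candidates is fixed and always contains the full model. Let $\hat\beta_S$ and $\ell_S$ be the profile likelihood estimator and the maximized profile loglikelihood in model $S$, and let $\mathrm{AIC}_S=2\ell_S-2|S|$. For $0<\tau<\infty$ define

$$\hat\mu_\tau=\frac{\sum_S\exp(\tau\,\mathrm{AIC}_S/2)\,\mu(\hat\beta_S)}{\sum_S\exp(\tau\,\mathrm{AIC}_S/2)}.\tag{2}$$

Akaike weights correspond to $\tau=1$.

Fix a base point $(\beta_0,\theta_0)$ with $\gamma_0=0$. Let $\mathcal S$ be the semiparametric information matrix there, assumed nonsingular, and let $\theta(\cdot,\beta)$ be a least favourable curve through that point. For $\xi\in\mathbb R^d$, put $\beta_n=\beta_0+n^{-1/2}\mathcal S^{-1/2}\xi$ and let $\mathbb P_{n,\xi}$ be the law of the sample at $\{\beta_n,\theta(\cdot,\beta_n)\}$. We assume that $\mu$ is differentiable at $\beta_0$ with gradient $\dot\mu\ne0$, and set

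$$\kappa^2=\dot\mu^T\mathcal S^{-1}\dot\mu,\qquad \omega=\mathcal S^{-1/2}\dot\mu/\kappa .$$

Let $L_S$ be the image under $\mathcal S^{1/2}$ of the linear space that defines model $S$. Let $P_S$ be the orthogonal projection on $L_S$, and let $N_S=I-P_S$.

*Condition 1.* There are statistics $W_n$, converging in distribution to $N_d(0,I)$ under $\mathbb P_{n,0}$, such that $\log(d\mathbb P_{n,\xi}/d\mathbb P_{n,0})=\xi^TW_n-|\xi|^2/2+o_P(1)$ for every $\xi$.

*Condition 2.* Under $\mathbb P_{n,0}$, for each candidate $S$,

$$n^{1/2}\mathcal S^{1/2}(\hat\beta_S-\beta_0)=P_SW_n+o_P(1),\qquad 2(\ell_{\rm full}-\ell_S)=|N_SW_n|^2+o_P(1).$$

These are the standard conclusions of profile likelihood theory; see Severini & Wong (1992), Murphy & van der Vaart (2000) and Claeskens & Carroll (2007). We take them as assumptions, and use them only in Theorem 6.

In the limit experiment one observes $W\sim N_d(\xi,I)$ and estimates $\omega^T\xi$, where $|\omega|=1$. An estimator $T$ has $\mathrm{risk}(\xi,T)=E_\xi(T-\omega^T\xi)^2$. It is admissible if no estimator has risk as small at every $\xi$ and smaller at some $\xi$. Competitors need not be model averages, and may depend on $\omega$.

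Model $S$ gives the estimator $T_S=\omega^TP_SW$ and the deviance $D_S=|N_SW|^2$. Put

$$r_S=N_S\omega,\qquad v_S=|r_S|^2=\omega^Tr_S .$$

Then $T_{\rm full}-T_S=r_S^TW$ and $v_S=\mathrm{var}(T_{\rm full})-\mathrm{var}(T_S)$. We call the list nontrivial if some $v_S>0$; otherwise all the estimators $T_S$ coincide. For constants $c_S>0$ let

$$T_\tau=\sum_Sw_ST_S,\qquad w_S=\frac{c_S\exp(-\tau D_S/2)}{\sum_{S'}c_{S'}\exp(-\tau D_{S'}/2)}.\tag{3}$$

The limit of (2) has $c_S=\exp(-\tau|S|)$.

Our results for the limit experiment hold for any finite family of linear subspaces that includes $\mathbb R^d$. In the normal linear model with fixed design and known variance the experiment is exact. There the results hold in finite samples, and they also cover BIC weights, for which $c_S=n^{-|S|/2}$.

## 3. ADMISSIBILITY RESULTS

### 3.1. Introduction

Let $\phi$ denote the standard normal density in the relevant dimension. For a nonzero measure $\Pi$ on $\mathbb R^d$ with finite marginal density $m(x)=\int\phi(x-\xi)\Pi(d\xi)$, the generalized Bayes estimator of the focus is

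$$T_\Pi=\omega^TW+\omega^T\nabla\log m(W).\tag{4}$$

We consider priors such that, for constants $C,N<\infty$ and $c>0$,

$$m(x+y)\le C(1+|y|)^N m(x)\quad\text{for all }x,y,\tag{5}$$

$$\Pi(d\xi)\ge c\,m(\xi)\,d\xi.\tag{6}$$

No smoothness is required of $\Pi$, which may have singular components.

For $\tau=1$ the Bayesian interpretation of (3) is well known; see for example Leung & Barron (2006). It extends to reciprocals of integers.

**LEMMA 1.** *If $\tau=1/k$ for a positive integer $k$, then $T_\tau=T_\Pi$ for a prior that satisfies (5) and (6) and whose marginal density is bounded away from zero and infinity.*

*Proof.* Equation (4) gives $T_\tau$ when $m(x)=[\sum_Sc_S\exp\{-|N_Sx|^2/(2k)\}]^k$. Expanding the power gives a positive combination of functions $\exp(-x^TAx/2)$, where $A$ is an average of $k$ orthogonal projections and so has eigenvalues in $[0,1]$.

Each such function is the marginal density of a product measure in an eigenbasis of $A$. The factor for an eigenvalue $e$ is Lebesgue measure if $e=0$ and a multiple of $N(0,e^{-1}-1)$ otherwise, a point mass when $e=1$. The term that uses the full model $k$ times contributes $c_{\rm full}^k$ times Lebesgue measure. Finally, $c_{\rm full}^k\le m\le(\sum_Sc_S)^k$. $\square$

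We describe the idea of the admissibility proof informally. The method of Blyth (1951) approximates $\Pi$ by finite priors. The usual choice multiplies $\Pi$ by a cut-off of width $R$ in the directions orthogonal to $\omega$. Near a submodel of codimension one, this moves the Bayes estimator by an amount of order $1/R$ over a volume of order $R^{d-1}$. The resulting regret, of order $R^{d-3}$, diverges for $d>3$.

We apply the cut-off to $m$ instead. Multiplying $m$ by a function that is constant in the direction $\omega$ leaves (4) unchanged. The product need not be a marginal density, but Lemma A1 shows that it is one up to a relative error smaller than any fixed power of $1/R$. The required correction to the prior takes negative values, and these are absorbed by the component in (6). In model averaging, the full model supplies that component.

### 3.2. Main results

Proofs not given in the text are in the Appendix.

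**THEOREM 1.** *Let $d$ be arbitrary and let $\Pi$ satisfy (5) and (6).*

(i) *If $m(t\omega)=O(|t|^a)$ as $|t|\to\infty$ for some $0\le a<1$, then $T_\Pi$ is admissible. More precisely, for every $0<b<(1-a)/2$ and every $\xi_0$ there is a constant $C'$ with the following property. If $0\le\eta\le1$ and a possibly randomized estimator $T$ satisfies $\mathrm{risk}(\xi,T)\le\mathrm{risk}(\xi,T_\Pi)+\eta$ for all $\xi$, then*

$$E_{\xi_0}(T-T_\Pi)^2\le C'\eta^{b}.\tag{7}$$

(ii) *If $1/m(t\omega)$ is integrable over $(0,\infty)$ or over $(-\infty,0)$, then $T_\Pi$ is inadmissible.*

The critical growth exponent is therefore $a=1$ in every dimension, as it is without nuisance parameters. By comparison, for the whole vector and $m(x)$ of order $|x|^a$, Brown's critical exponent is $2-d$.

**THEOREM 2.** *Suppose that the list contains the full model and is nontrivial. For any constants $c_S>0$ and any $0<\tau<\infty$, the estimator $T_\tau$ is admissible if and only if $1/\tau$ is a positive integer.*

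Sufficiency follows from Lemma 1 and Theorem 1(i) with $a=0$. Thus a single set of weights, computed without reference to $\mu$, is admissible for all scalar foci at once. Any sharpening of the Akaike exponent towards selection destroys admissibility. The value $\tau=1/2$, used in the oracle inequality of Leung & Barron (2006), is admissible, while every value strictly between $1/2$ and $1$ is not.

The exponential form is itself forced, even in the smallest problem.

**THEOREM 3.** *Consider a nontrivial list consisting of the full model and one submodel of codimension one, with deviance $D$. Give these models weights proportional to $f(0)$ and $cf(D)$ respectively, where $f$ is positive and continuous and $D^{1/2}f(D)$ is bounded. The averaged estimator is admissible for every $c>0$ if and only if $f(D)=f(0)\exp\{-D/(2k)\}$ for a positive integer $k$.*

## 4. MODEL AVERAGING AND INFERENCE

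### 4.1. Other selection and averaging weights

A function is semialgebraic if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. The next result extends the familiar inadmissibility of pretest estimators (Sclove et al., 1972; Magnus, 2002).

**THEOREM 4.** *If $T=T_{\rm full}+g(W)$ is admissible and $g$ is bounded and semialgebraic, then $g=0$ almost everywhere.*

In the limit experiment, four standard procedures minimize the following criteria, over $S$ or over the simplex of weights.

| Procedure | Criterion |
|---|---|
| AIC selection | $D_S+2\lvert S\rvert$ |
| Focused selection (Claeskens & Hjort, 2003) | $(r_S^TW)^2+2(1-v_S)$ |
| Mallows averaging (Hansen, 2007) | $\lvert\sum_Sw_SN_SW\rvert^2+2\sum_Sw_S\lvert S\rvert$ |
| Plug-in averaging (Liu, 2015) | $(\sum_Sw_Sr_S^TW)^2+\lvert\sum_Sw_SP_S\omega\rvert^2$ |

With ties broken lexicographically, each gives a semialgebraic $g$, by the Tarski–Seidenberg theorem. Comparing the minimum with the value at the full model gives $g^2\le2q$. Each procedure is therefore inadmissible unless it equals $T_{\rm full}$ almost surely.

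The smoothed focused weights of Hjort & Claeskens (2003) are not semialgebraic. They have the form

$$w_S\propto c_S\exp\{-\lambda(T_{\rm full}-T_S)^2/2\},\tag{8}$$

where $\lambda>0$ is a tuning constant and $c_S>0$ accounts for the variance of $T_S$.

**THEOREM 5.** *Suppose that the list contains the full model and is nontrivial. The estimator with weights (8) is admissible if and only if all the nonzero $v_S$ have a common value $v$ and $1/(\lambda v)$ is a positive integer.*

If two candidates reduce the variance by different positive amounts, no tuning of (8) is admissible. There is a simple repair, which is to standardize each difference as in the test of Hausman (1978):

$$w_S\propto c_S\exp\{-(T_{\rm full}-T_S)^2/(2v_S)\},\tag{9}$$

with exponent zero when $v_S=0$. Replacing $L_S$ by the subspace $\{x:r_S^Tx=0\}$ leaves $T_S$ unchanged and turns (3), with $\tau=1$, into (9). By Theorem 2, these focused weights are admissible.

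### 4.2. Limit results and intervals

We return to model (1). For a sequence of estimators $\tilde\mu_n$, define the asymptotic risk

$$\rho(\xi,\tilde\mu)=\lim_{K\to\infty}\limsup_{n\to\infty}E_{n,\xi}\min\bigl[K,\;n\{\tilde\mu_n-\mu(\beta_n)\}^2/\kappa^2\bigr].$$

Following Hájek (1972), call a sequence locally asymptotically admissible if no other sequence has asymptotic risk as small for all $\xi$ and smaller for some $\xi$. Competitors may depend on the base point.

**THEOREM 6.** *Assume Conditions 1 and 2, and suppose that the list contains the full model and is nontrivial. Then $\hat\mu_\tau$ is locally asymptotically admissible if and only if $1/\tau$ is a positive integer. In that case, any sequence with $\rho(\xi,\tilde\mu)\le\rho(\xi,\hat\mu_\tau)$ for all $\xi$ satisfies $\tilde\mu_n=\hat\mu_\tau+o_P(n^{-1/2})$ under $\mathbb P_{n,0}$ and under every contiguous sequence of laws.*

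*Proof.* By Condition 2, $n^{1/2}\{\hat\mu_\tau-\mu(\beta_0)\}/\kappa=T_\tau(W_n)+o_P(1)$. Le Cam's third lemma gives $\rho(\xi,\hat\mu_\tau)=\mathrm{risk}(\xi,T_\tau)$.

Let $1/\tau$ be an integer and let $\tilde\mu_n$ have no larger asymptotic risk. Then $V_n=n^{1/2}\{\tilde\mu_n-\mu(\beta_0)\}/\kappa$ is tight under $\mathbb P_{n,0}$. Take any subsequence along which $(W_n,V_n)$ converges in distribution, to $(W,V)$ say. Under $\mathbb P_{n,\xi}$ the limit law is tilted by $\exp(\xi^TW-|\xi|^2/2)$, so the law of $V$ given $W$ does not depend on $\xi$. Hence $V$ is a randomized estimator, with risk at most $\rho(\xi,\tilde\mu)\le\mathrm{risk}(\xi,T_\tau)$. By (7) with $\eta=0$, $V=T_\tau(W)$ almost surely. It follows that $V_n-T_\tau(W_n)\to0$ in probability, and contiguity extends this to the other laws.

If $1/\tau$ is not an integer, let $T$ dominate $T_\tau$. Choose continuous functions $T^{(j)}$ converging to $T$ in $N_d(0,I)$-probability. If $j_n\to\infty$ slowly enough, $\{W_n,T^{(j_n)}(W_n)\}$ converges in distribution to $\{W,T(W)\}$ under $\mathbb P_{n,0}$. By Le Cam's third lemma, $\mu(\beta_0)+\kappa n^{-1/2}T^{(j_n)}(W_n)$ has asymptotic risk $\mathrm{risk}(\xi,T)$. $\square$

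The method also applies to intervals. Suppose that $v_S<1$ for every $S$, which holds whenever $\partial\mu/\partial\alpha\ne0$. With the weights (3) at $\tau=1$, put

$$H(t\mid W)=\sum_Sw_S\,\Phi\{(t-T_S)/(1-v_S)^{1/2}\}.$$

For $0<u<1$, the model-averaged tail area interval of Turek & Fletcher (2012) runs from the $u/2$ quantile of $H$ to its $1-u/2$ quantile. We assess an interval $[t_1,t_2]$ for $t=\omega^T\xi$ by the interval score (Gneiting & Raftery, 2007),

$$t_2-t_1+(2/u)\{(t_1-t)_++(t-t_2)_+\}.\tag{10}$$

**THEOREM 7.** *Suppose that the list contains the full model and that every $v_S<1$. In the limit experiment, any interval whose expected score (10) is nowhere larger than that of the model-averaged tail area interval equals it almost everywhere.*

This does not assert nominal coverage, which can fail; see Kabaila (2017).

## 5. EXAMPLE

Consider the partially linear model $Y=Z^T\mathcal B+\theta(X)+\epsilon$ with $\epsilon\sim N(0,\sigma^2)$. The focus is the first coefficient, and the other $q$ coefficients are subject to selection. The information for $\mathcal B$ is $\Omega/\sigma^2$, where $\Omega=\mathrm{cov}\{Z-E(Z\mid X)\}$. Let $\Omega$ have unit diagonal, entries $\varrho\ne0$ elsewhere in its first row and column, and zeros otherwise, with $q\varrho^2<1$. Model $S$ gives asymptotic variance $\sigma^2/(1-|S|\varrho^2)$, so that

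$$v_S=(q-|S|)\varrho^2/(1-|S|\varrho^2).$$

For $q=1$, the case simulated by Claeskens & Carroll (2007), the families (3) and (8) coincide, with $\tau=\lambda\varrho^2$. For $q\ge2$ and all $2^q$ submodels, $v_S$ takes $q$ different positive values. The smoothed focused weights are then inadmissible in the limit experiment for every $\lambda$. Akaike weights and the weights (9) remain admissible, however large $q$ is.

## 6. DISCUSSION

Admissibility rules out a uniform improvement, but does not imply a small maximum risk. The constant in (7) depends on the dimension, and a user may reasonably accept a slight loss at some parameter values for a large gain at others. In the other direction, the proofs of inadmissibility in Theorems 2–5 do not exhibit the dominating estimators or measure their gain.

Some restriction on the dimension of the focus is necessary. Let the focus consist of $s\ge3$ orthonormal coordinates of $\xi$, with summed squared error, and let $y$ be the corresponding coordinates of $W$. For $m$ as in Lemma 1, add $-\varepsilon y/\{m(W)(1+|y|^2)\}$ to the averaged estimator. By the identity of Stein (1981), the risk changes by at most

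$$E\bigl[\{\varepsilon^2/m^2-2\varepsilon(s-2)/m\}/(1+|y|^2)\bigr],$$

which is negative for small $\varepsilon>0$.

We have not settled the case of a bivariate focus, lists that omit the full model, or finite samples with unknown error variance. Theorem 1 also leaves open the boundary exponent $a=1$.

## APPENDIX

### *Technical details*

We rotate coordinates so that $\omega$ is the first unit vector, and write $x=(x_1,x_\perp)$ and $\langle y\rangle=(1+|y|^2)^{1/2}$. The positive constants $c$ and $C$ may change from line to line.

*Construction of the approximating priors.* The $\Pi$-mass of the unit ball centred at $x$ is at most $Cm(x)$. Covering $\mathbb R^d$ by unit balls and using (5), we obtain

$$\int\exp(-|x-\xi|^2/8)\,\Pi(d\xi)\le Cm(x).\tag{A1}$$

In particular $|\nabla m|\le Cm$, so $T_\Pi$ has bounded risk.

Correcting a mixing density to offset normal smoothing is a known device in density approximation; see Kruijer et al. (2010). Here the mixing measure may be singular, so the correction must also be mollified.

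**LEMMA A1.** *Let $\Pi$ satisfy (5) and (6), and fix an integer $J\ge1$ and $B<\infty$. There are constants $R_0$ and $C$, depending only on $d$, $J$, $B$ and the constants in (5) and (6), with the following property. Let $R\ge R_0$, and let $h>0$ be smooth with $|\partial^\nu h|\le BR^{-|\nu|}h$ for $1\le|\nu|\le J+1$. Then there is a nonnegative measure $\Pi_h$ whose marginal density $m_h$ satisfies*

$$|m_h-hm|+|\nabla(m_h-hm)|\le CR^{-J}hm .\tag{A2}$$

*Proof.* Take $R_0\ge1$ so large that $|\nabla\log h|\le1$, and put $\varepsilon=R^{-1/(d+2)}$. Choose a smooth function $K$ supported in the unit ball, with integral one and with vanishing moments of orders $1,\ldots,J(d+2)$. Let $K_\varepsilon(y)=\varepsilon^{-d}K(y/\varepsilon)$.

For each multi-index $\nu$ there is a polynomial $p_\nu$ of degree $|\nu|$ with $y^\nu\phi(y)=p_\nu(\partial)\phi(y)$. Define $k_\nu=p_\nu(\partial)K_\varepsilon$. This function is supported in the unit ball, and $|k_\nu|\le C\varepsilon^{-d-|\nu|}$. Also $k_\nu*\phi=K_\varepsilon*(y^\nu\phi)$. By Taylor's theorem and the vanishing moments,

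$$(k_\nu*\phi)(y)=y^\nu\phi(y)+O\{R^{-J}\exp(-|y|^2/4)\},\tag{A3}$$

and the same error bound holds for the gradient.

Define $\Pi_h(d\xi)=h(\xi)\Pi(d\xi)+f(\xi)\,d\xi$, where

$$f(\xi')=\sum_{1\le|\nu|\le J}\frac1{\nu!}\int\partial^\nu h(\xi)\,k_\nu(\xi'-\xi)\,\Pi(d\xi).$$

For $|\nu|\ge1$ we have $R^{-|\nu|}\varepsilon^{-d-|\nu|}=\varepsilon^{(d+1)|\nu|-d}\le\varepsilon$. The bound on the mass of unit balls therefore gives $|f|\le C\varepsilon hm$. By (6), $\Pi_h$ is nonnegative once $R_0$ is large enough.

With $y=x-\xi$,

$$m_h(x)-h(x)m(x)=\int\Bigl\{h(\xi)\phi(y)+\sum_{1\le|\nu|\le J}\frac{\partial^\nu h(\xi)}{\nu!}(k_\nu*\phi)(y)-h(\xi+y)\phi(y)\Bigr\}\Pi(d\xi).$$

Apply (A3), and expand $h(\xi+y)$ to degree $J$ about $\xi$. On the segment from $\xi$ to $x$ we have $h\le h(x)e^{|y|}$. The integrand and its gradient in $y$ are thus bounded by $CR^{-J}h(x)\exp(-|y|^2/8)$. Now (A1) gives (A2). $\square$

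*Proof of Theorem 1.* (i) Fix $J$. For large $L$, put $R=L^{1/J}$ and

$$h(x)=\exp(-\langle x_1/L\rangle-\langle x_\perp/R\rangle).$$

Since $L\ge R$ and each derivative of $\langle\cdot\rangle$ of positive order is bounded, Lemma A1 applies with $B$ independent of $L$. By (5) and the growth assumption, $m(x)\le C(1+|x_1|)^a(1+|x_\perp|)^N$. The total mass of $\Pi_h$ is therefore

$$\int m_h\le CL^{1+a}R^{d-1+N}=CL^{1+a+\iota},\qquad \iota=(d-1+N)/J .$$

Let $T_h=x_1+\partial_1\log m_h$ be the Bayes estimator for $\Pi_h$. We have $|\partial_1\log h|\le1/L$ and $R^{-J}=1/L$, and $\nabla\log m$ is bounded. Hence (A2) gives $\sup_x|T_h-T_\Pi|\le C/L$.

The Bayes risk of any estimator $T$ exceeds that of $T_h$ by $\int(T-T_h)^2m_h$, where an expectation over any randomization is understood. Integrating the assumed risk inequality against $\Pi_h$ gives

$$\int(T-T_h)^2m_h\le\int(T_\Pi-T_h)^2m_h+\eta\int m_h .$$

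Consequently $\int(T-T_\Pi)^2m_h\le C(L^{-2}+\eta)L^{1+a+\iota}$.

For all large $L$,

$$m_h(x)\ge h(x)m(x)/2\ge c\,e^{-2|x|}(1+|x|)^{-N}\ge c\,\phi(x-\xi_0).$$

Thus

$$E_{\xi_0}(T-T_\Pi)^2\le C(L^{-2}+\eta)L^{1+a+\iota}.$$

Choose $J$ so that $1-a-\iota\ge2b$. If $\eta=0$, let $L\to\infty$; this gives $T=T_\Pi$ almost everywhere and proves admissibility. For small $\eta>0$, take $L=\eta^{-1/2}$ to obtain (7). For $\eta$ bounded away from zero, (7) follows from the boundedness of the two risks.

(ii) By symmetry, suppose that the integral over $(0,\infty)$ is finite. By (5),

$$j(x)=1+\int_{x_1}^\infty\frac{dt}{m(t,x_\perp)}$$

is finite for all $x$. Put $g=-1/(mj)$, so that $\partial_1(mg)=-mg^2$. Both $g$ and $\partial_1g$ grow at most polynomially, and Stein's identity gives

$$\mathrm{risk}(\xi,T_\Pi+g)-\mathrm{risk}(\xi,T_\Pi)=E_\xi\{g^2+2\partial_1(mg)/m\}=-E_\xi(g^2)<0.\qquad\square$$

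*Necessary conditions for admissibility.* We use the following theorem of Sacks (1963) and Brown (1971, Theorem 3.1.1). An admissible estimator of the mean of a univariate normal distribution with unit variance equals $t+M'(t)/M(t)$ for almost all $t$, where $M$ is the convolution of $\phi$ with a nonzero nonnegative measure and is finite everywhere. Such a function $M$ is positive on $\mathbb R$ and extends to an entire function.

**LEMMA A2.** *Let $T(x)=x_1+g(x)$ be admissible, with $g$ bounded and measurable. For almost every $y\in\mathbb R^{d-1}$ there is an entire function $M_y$, positive on $\mathbb R$, such that $g(t,y)=M_y'(t)/M_y(t)$ for almost all $t$. Moreover, $1/M_y$ is not integrable over either half-line.*

*Proof.* We first show that $T(\cdot,y)$ is admissible in the univariate problem for almost every $y$. Let $\mathcal E=L^2\{N(0,1)\}$, and for $e\in\mathcal E$ let $\rho_1(s,e)=\int\{e(t)-s\}^2\phi(t-s)\,dt$. This function is lower semicontinuous by Fatou's lemma. It is continuous in $s$ if it is finite for all $s$.

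Consider the Borel set of pairs $(y,e)$ such that $\rho_1(s,e)\le\rho_1\{s,T(\cdot,y)\}$ for all rational $s$, with strict inequality for at least one. For such a pair the weak inequality holds for all real $s$. The projection of this set on the first factor is exactly the set of $y$ for which $T(\cdot,y)$ is inadmissible.

By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), a Borel subset of a product of Polish spaces has a universally measurable selection over its projection. Let $y\mapsto e_y$ be such a selection. After discarding a null set we may take $e_y(t)$ jointly measurable.

Replace $T(t,y)$ by $e_y(t)$ on these lines. Since $W_1$ and $W_\perp$ are independent, the risk does not increase anywhere. If the lines form a set of positive measure, one rational $s$ gives strict inequality on a set of positive measure, and the risk decreases when $\xi_1=s$. This contradicts the admissibility of $T$.

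The theorem of Sacks and Brown now supplies $M_y$. As $M_y'/M_y$ is bounded on $\mathbb R$, $1/M_y$ grows at most exponentially. The calculation in the proof of Theorem 1(ii) therefore applies to $M_y$, and shows that both integrals diverge. $\square$

In particular, $g$ extends along almost every line parallel to $\omega$ to a meromorphic function whose residues are positive integers.

*Proof of Theorem 4.* Fix $y$ as in Lemma A2. Since $g(\cdot,y)$ is semialgebraic, there is a nonzero polynomial $p$ with $p\{t,g(t,y)\}=0$ for all $t$. The function $M_y'/M_y$ satisfies the same equation throughout $\mathbb C$. It therefore has finitely many poles and polynomial growth at infinity, and so is rational.

Since it is bounded on $\mathbb R$, its polynomial part is a constant $b$. Hence $M_y(t)=Q(t)e^{bt}$, where the polynomial $Q$ has no real zero and so is constant or of degree at least two. Divergence of both integrals in Lemma A2 forces $b=0$ and $Q$ constant. Thus $g(\cdot,y)=0$ almost everywhere. $\square$

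We treat the weights (3) and (8) together. Let $r_0=0,r_1,\ldots,r_G$ be the distinct vectors among the $r_S$, where $G\ge1$, and let $v_l=|r_l|^2$. Put $b_l=\tau r_l$ for (3), and $b_l=\lambda v_lr_l$ for (8). In both cases the estimator is $x_1+g(x)$, where $g$ is bounded because the full model is on the list. Grouping models with the same $r_S$ gives

$$g(x+z\omega)=-\frac{\sum_l(r_l^Tx+v_lz)E_l(z)}{\sum_lE_l(z)},\qquad E_l(z)=C_l(x)\exp\{-(\omega^Tb_l)z^2/2-(b_l^Tx)z\},\tag{A4}$$

with $C_l(x)>0$.

The points $b_l$ are distinct. They are zeros of a strictly convex function, namely $|b|^2-\tau\omega^Tb$ for (3) and $|b|^{4/3}-\lambda^{1/3}\omega^Tb$ for (8). Each is therefore a vertex of their convex hull.

**LEMMA A3.** *Suppose that the estimator given by (A4) is admissible. If $b_i$ and $b_j$ are joined by an edge of the convex hull and $\Delta=\omega^T(b_j-b_i)>0$, then $r_j-r_i=k(b_j-b_i)$ for a positive integer $k$.*

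*Proof.* Let $O$ be the set of $x$ such that $b_i^Tx=b_j^Tx$ and $b_i^Tx<b_l^Tx$ for all $l\ne i,j$. It is a nonempty, relatively open subset of the hyperplane orthogonal to $b_j-b_i$. That hyperplane is transversal to $\omega$, so Lemma A2 applies to the line through almost every $x\in O$. Fix such an $x$.

We have $E_j(z)/E_i(z)=A\exp(-\Delta z^2/2)$ for some $A>0$. This ratio equals $-1$ at the points $z_n$ with positive real part defined by

$$z_n^2=2\{\log A+(2n+1)\pi\mathrm i\}/\Delta\qquad(n=1,2,\ldots).$$

Let $\Gamma_n$ be the contour around $z_n$ on which $|z^2-z_n^2|=1/\Delta$. On $\Gamma_n$, for large $n$, $\mathrm{Re}(z^2)$ is bounded, $\mathrm{Re}(z)\ge cn^{1/2}$ and $|1+E_j/E_i|\ge c$. It follows that $E_l/E_i=O\{\exp(-cn^{1/2})\}$ there for all $l\ne i,j$.

Deleting these terms from (A4) changes it by $O\{\exp(-cn^{1/2})\}$ on $\Gamma_n$. The remaining two-term expression has no singularity inside $\Gamma_n$ other than $z_n$. Computing its residue gives

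$$\frac1{2\pi\mathrm i}\oint_{\Gamma_n}g(x+z\omega)\,dz=\frac{v_j-v_i}{\Delta}+\frac{(r_j-r_i)^Tx}{\Delta z_n}+O\{\exp(-cn^{1/2})\}.$$

The left-hand side is an integer, by Lemma A2. Letting $n\to\infty$ shows that $k=(v_j-v_i)/\Delta$ is an integer and that the left-hand side eventually equals $k$. Here $k>0$, because $\omega^Tb_l$ is strictly increasing in $v_l$.

Since $|z_n|$ is of order $n^{1/2}$, we must also have $(r_j-r_i)^Tx=0$. This holds for almost every $x\in O$, so $r_j-r_i$ is a multiple of $b_j-b_i$. Taking inner products with $\omega$ identifies the multiple as $k$. $\square$

We use below the elementary fact that a vertex of a polytope that does not maximize a linear function lies on an edge along which the function increases.

*Proof of Theorem 2.* Only necessity remains. There is an edge from $b_0=0$ to some $b_j$ with $\omega^Tb_j>0$. Lemma A3 gives $r_j=k\tau r_j$, so $\tau=1/k$. $\square$

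*Proof of Theorem 5.* Suppose that the estimator is admissible and that $v_1,\ldots,v_G$ are not all equal. Choose $i\ge1$ with $v_i$ not maximal. There is an edge from $b_i$ to some $b_j$ with $v_j>v_i$, and Lemma A3 gives

$$(1-k\lambda v_j)r_j=(1-k\lambda v_i)r_i .$$

The vectors $r_i$ and $r_j$ are distinct nonzero points of the sphere $|r|^2=\omega^Tr$, which passes through the origin. They are therefore linearly independent. Both coefficients must vanish, which contradicts $v_j>v_i$.

Hence the nonzero $v_l$ have a common value $v$, and an edge from $b_0$ gives $k\lambda v=1$. Conversely, under these conditions (8) is the case $\tau=1/k$ of (3) for the subspaces $\{x:r_S^Tx=0\}$, and Theorem 2 applies. $\square$

*Proof of Theorem 3.* Sufficiency is part of Theorem 2. For necessity, let $r$ and $v>0$ refer to the submodel. Put $s=v^{-1/2}r^Tx$, so that $D=s^2$, and let $F(s)=f(s^2)/f(0)$. On any line parallel to $\omega$, $s$ equals $v^{1/2}x_1$ plus a constant, and

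$$g=-v^{1/2}s\,cF(s)/\{1+cF(s)\}.$$

Lemma A2 with $c=1$ shows that $F$ extends to a meromorphic function. It is not constant, since it is positive on $\mathbb R$ and tends to zero. By Picard's theorem it omits at most two values. There are thus uncountably many complex $s\ne0$ at which $F(s)$ is real and negative and $F'(s)\ne0$.

At such a point take $c=-1/F(s)$. The residue of $g$, as a function of $x_1$, is $-sF(s)/F'(s)$, and this must be a positive integer. Some integer $k$ occurs at uncountably many points, so $kF'(s)+sF(s)$ vanishes identically. Hence $F(s)=\exp\{-s^2/(2k)\}$. $\square$

*Proof of Theorem 7.* For $\tau=1$ the prior of Lemma 1 is a positive combination of Lebesgue measures on the spaces $L_S$. Since $P_S\omega\ne0$, it can be written as $\Pi(d\xi)=dt\,\Pi_t(d\xi_\perp)$, where $t=\xi_1$. Here $\Pi_t$ is a combination of Lebesgue measures on affine subspaces of $\mathbb R^{d-1}$. One of these is the whole space, and the coefficients do not depend on $t$.

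The marginal densities $m_t$ of the $\Pi_t$ therefore lie between two positive constants, and (5) and (6) hold uniformly in $t$. The posterior density of $t$ is proportional to $\phi(x_1-t)m_t(x_\perp)$. Its distribution function is $H$, because model $S$ has posterior probability $w_S$ and gives the posterior $N(T_S,1-v_S)$.

Take $J>2(d-1)$, $R=L^{2/J}$ and $h(x_\perp)=\exp(-\langle x_\perp/R\rangle)$. Apply Lemma A1 to each $\Pi_t$; the construction is measurable in $t$, and is unnecessary if $d=1$. Under the finite prior $e^{-|t|/L}dt\,\Pi_{t,h}(d\xi_\perp)$, the joint density of $(t,W)$ is, uniformly, $1+O(L^{-2})$ times

$$p_L(t,x)=e^{-|t|/L}\phi(x_1-t)\,m_t(x_\perp)\,h(x_\perp).$$

The total mass of $p_L$ is $O(LR^{d-1})$.

Under $p_L$, the conditional density of $t$ given $x$ lies between $c\,\phi(t-x_1)e^{-|t-x_1|}$ and $C\phi(t-x_1)e^{|t-x_1|}$. It is within $O(1/L)$ of $H$ in total variation. Let $I_L(x)$ be the pair formed by its $u/2$ and $1-u/2$ quantiles, and let $I(x)$ be the corresponding pair for $H$. Both pairs lie within a bounded distance of $x_1$, and $|I_L-I|\le C/L$.

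The conditional expectation of (10) is a sum of convex functions of the two endpoints, and is minimized at $I_L$. Each second derivative is $2/u$ times the conditional density. The excess conditional score of any pair $I'$ therefore lies between $c\min(1,|I'-I_L|^2)$ and $C|I'-I_L|^2$.

Suppose that $I'$ has expected score nowhere larger than that of $I$, and integrate this inequality against the finite prior. The score is nonnegative, and the conditional expected score of $I$ is bounded. Replacing the joint density by $p_L$ thus adds at most $CL^{-2}\cdot LR^{d-1}$ to the right-hand side. Subtracting the integrated score of $I_L$ from both sides gives

$$\iint\min(1,|I'-I_L|^2)\,p_L(t,x)\,dt\,dx\le CR^{d-1}/L\longrightarrow0 .$$

On each compact set, $\int p_L(t,x)\,dt$ is bounded below by a positive constant independent of $L$. Since $I_L\to I$, we conclude that $I'=I$ almost everywhere. $\square$
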